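# A SHORT PROOF OF THE DECODER-INDEPENDENT GENERALIZATION BOUNDS FOR VECTOR-QUANTIZED VAES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalization gap of a vector-quantized VAE can be bounded through the posterior of its latent variables alone, even when the decoder is learned from the same data. Futami and Fujisawa gave two such bounds, one for the usual supersample setting and one for a permutation symmetric setting. Their proofs rely on repeated changes of measure, exponential moment estimates, and the negative association of random permutations. We prove both bounds by comparing the encoder with a latent distribution that ignores its input. The argument needs one expansion of a square, Pinsker's inequality, and elementary properties of total variation. It recovers the first bound exactly, improves both constants of the second, and shows that swapping training and test points in pairs is all the symmetry required. The accompanying 2-Wasserstein guarantee for data generation also follows, with smaller constants.

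## 1 INTRODUCTION

A vector-quantized VAE (VQ-VAE) (van den Oord et al., 2017) encodes a data point as an index in a finite codebook and decodes that index into a reconstruction. The encoder, codebook, and decoder are trained together, so a standard generalization bound depends on all three. Futami & Fujisawa (2024), hereafter FF, showed that for the squared reconstruction loss the decoder can be removed from the bound. Their main result has two forms. The first (FF, Theorem 2) contains a supersample information term and an empirical Kullback–Leibler (KL) term. The second (FF, Theorem 3) contains a single information term, defined through random permutations of the supersample. This paper gives a short and self-contained proof of both forms under the original assumptions.

### 1.1 RELATED WORK

The supersample approach to information-theoretic generalization analysis is due to Steinke & Zakynthinou (2020). Priors that are invariant under swaps of training and test points go back to Audibert (2004). Sefidgaran et al. (2023) placed symmetric priors on latent variables and obtained decoder-independent bounds for classification.

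In unsupervised learning, Mbacke et al. (2023) derived PAC-Bayes bounds for VAEs with fixed parameters. Chen et al. (2025) allowed a learned decoder, at the cost of an information term for that decoder. The closest work to ours is FF and its revised version (Futami & Fujisawa, 2025), and we know of no other proofs of the two bounds. Later, Futami & Fujisawa (2026) treated continuous latent variables through a different, leave-one-out, information measure. The theorem numbers and constants quoted below are those of FF.

Our ingredients have earlier sources. Expanding the squared loss to expose a sample mean is an idea of FF (Appendix C.2). Bounding the gap sample by sample and passing through total variation are familiar from Bu et al. (2020) and Rodríguez-Gálvez et al. (2021). The optimality of the symmetrized posterior among symmetric priors is standard; see, for example, Sefidgaran et al. (2023, Theorem 1). We also use, and reprove, the nonnegativity of the one-dimensional energy distance (Székely & Rizzo, 2013).

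### 1.2 OUR CONTRIBUTIONS

We reduce both bounds to a single inequality. Up to $\Delta/\sqrt n$, the gap is controlled by the total variation distance from the encoder's posteriors to any one reference distribution (Lemma 1). Choosing the prior as the reference gives the first bound of FF (Theorem 1). Choosing the average posterior gives the second, with its constants $4$ and $2$ reduced to $2\sqrt2$ and $1$ (Theorem 2). The same lemma gives the data generation guarantee (Theorem 3). No result of FF is assumed, and Appendices A–D contain the complete proofs.

## 2 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$ and $\mathrm{TV}(p,p')=\frac12\sum_j|p(j)-p'(j)|$. Logarithms are natural and all maps are measurable. The symbol $\mathbb E$ averages over all randomness.

### 2.1 SETTINGS OF THE MODEL

Let $\mathcal D$ be a distribution on $\mathcal X\subset\mathbb R^d$, and let $S=(S_1,\dots,S_n)$ be drawn i.i.d. from $\mathcal D$. An arbitrary randomized algorithm maps $S$ to $W=(\mathbf e,\phi,\theta)$. Here $\mathbf e=(e_1,\dots,e_K)$ is the codebook, $\phi$ is the encoder parameter, and the decoder $g_\theta$ takes values in $\mathcal X$. The encoder assigns to each input $x$ a posterior $q_x:=q(J=\cdot\,|\,\mathbf e,\phi,x)$ on $[K]$, which may be a point mass.

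**Assumption 1.** *The constant $\Delta>0$ satisfies $\sup_{x,x'\in\mathcal X}\|x-x'\|^2<\Delta$.*

For $x\in\mathbb R^d$ and a distribution $p$ on $[K]$, define
$$L(x,p):=\sum_{j=1}^Kp(j)\,\|x-g_\theta(e_j)\|^2 .$$
Both $L$ and $q_x$ depend on $W$. Let $X\sim\mathcal D$ be a fresh test point. Let $Y:=S_M$ be a random training point, where $M$ is uniform on $[n]$ and independent of everything else. The generalization error is
$$\mathrm{gen}(n,\mathcal D):=\big|\mathbb E[L(X,q_X)-L(Y,q_Y)]\big| .$$
The points $X$ and $Y$ both have marginal law $\mathcal D$, and they are independent given $(S,W)$.

### 2.2 SUPERSAMPLES AND INFORMATION TERMS

A supersample $\tilde X$ consists of $2n$ i.i.d. points, which are divided into the training set $S$ and a test set $S'=(S'_1,\dots,S'_n)$. The usual setting arranges the points in $n$ pairs and divides them by fair bits $U\in\{0,1\}^n$. The permutation symmetric setting divides them by a uniform permutation $\mathbf T$. In either case, $S'$ is an i.i.d. sample from $\mathcal D$ that is independent of $(S,W)$. Given $(S,S',W)$, the $2n$ latent indices $\tilde{\mathbf J}$ have law
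$$\mathbf Q:=\bigotimes_{m=1}^n\big(q_{S'_m}\otimes q_{S_m}\big).$$

A *swap* exchanges the two coordinates in some of these $n$ pairs. Let $\mathbf P_{\rm swap}$ be the average of $\mathbf Q$ over all $2^n$ swaps, and let $\mathbf P_{\rm perm}$ be its average over all $(2n)!$ permutations of the coordinates. Both distributions are swap-invariant. For a prior $\pi$ on $[K]$, which may be any function of $(S,W)$, define
$$I_{\rm swap}:=\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm swap}),\qquad I_{\rm perm}:=\mathbb E\,\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm perm}),\qquad R_\pi:=\mathbb E\sum_{m=1}^n\mathrm{KL}(q_{S_m}\|\pi).$$

Redrawing $U$ or $\mathbf T$ with $W$ held fixed only rearranges the factors of $\mathbf Q$. Hence $I_{\rm swap}$ and $I_{\rm perm}$ are exactly the quantities defined in Eqs. (4) and (7) of FF, where they are written $I(\tilde{\mathbf J};U|\mathbf e,\phi,\tilde X)$ and $I(\tilde{\mathbf J};\mathbf T|\mathbf e,\phi,\tilde X)$. The quantity $R_\pi$ is the KL term in their Eq. (3).

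## 3 GENERALIZATION OF THE RECONSTRUCTION LOSS

Both bounds rest on two lemmas, proved in Appendix A. The first says that a latent distribution which ignores the input has a small gap, however that distribution and the decoder were trained.

**Lemma 1.** *Under Assumption 1, let $r$ be a distribution on $[K]$ that is a function of $(S,W)$. Then*
$$\big|\mathbb E[L(X,r)-L(Y,r)]\big|\le\frac{\Delta}{\sqrt n},\tag{1}$$
*and consequently*
$$\mathrm{gen}(n,\mathcal D)\le\Delta\,\mathbb E\big[\mathrm{TV}(q_X,r)+\mathrm{TV}(q_Y,r)\big]+\frac{\Delta}{\sqrt n}.\tag{2}$$

The second says that if $\mathbf Q$ is close to a symmetric prior, then test and training points have similar posteriors.

**Lemma 2.** *Let $\mathbf P$ be a swap-invariant distribution on $[K]^{2n}$, which may depend on $(S,S',W)$. Then*
$$\tau:=\mathbb E\,\mathrm{TV}(q_X,q_Y)\le\mathbb E\sqrt{\frac{2\,\mathrm{KL}(\mathbf Q\|\mathbf P)}{n}} .\tag{3}$$

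It remains to choose $r$ in Eq. (2).

### 3.1 THE BOUND UNDER THE USUAL SUPERSAMPLE SETTING

The choice $r=\pi$ and the triangle inequality give the following result; see Appendix B.

**Theorem 1** (FF, Theorem 2)**.** *Under Assumption 1, every prior $\pi$ satisfies*
$$\mathrm{gen}(n,\mathcal D)\le2\Delta\sqrt{\frac{I_{\rm swap}+R_\pi}{n}}+\frac{\Delta}{\sqrt n}.$$

Since $\pi$ may depend on $S$, this also covers the empirical mixture prior $\frac1n\sum_mq_{S_m}$, which FF discuss separately.

### 3.2 THE BOUND UNDER THE PERMUTATION SYMMETRIC SETTING

If $r$ is the average of the test and training posteriors, the expectation in Eq. (2) is at most $2\tau$. This removes the term $R_\pi$; see Appendix C.

**Theorem 2.** *Under Assumption 1, every $\mathbf P$ as in Lemma 2 satisfies*
$$\mathrm{gen}(n,\mathcal D)\le2\Delta\tau+\frac{\Delta}{\sqrt n}\le2\sqrt2\,\Delta\,\mathbb E\sqrt{\frac{\mathrm{KL}(\mathbf Q\|\mathbf P)}{n}}+\frac{\Delta}{\sqrt n}.\tag{4}$$
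*In particular,*
$$\mathrm{gen}(n,\mathcal D)\le2\sqrt2\,\Delta\sqrt{\frac{I_{\rm perm}}{n}}+\frac{\Delta}{\sqrt n}.\tag{5}$$

Eq. (5) implies Theorem 3 of FF, whose right-hand side is $4\Delta\sqrt{I_{\rm perm}/n}+2\Delta/\sqrt n$. By the conditional Jensen inequality, Eq. (4) also implies the version in which the expectation over the supersample stays outside the square root.

We may equally take $\mathbf P=\mathbf P_{\rm swap}$, so Eq. (5) holds with $I_{\rm swap}$ in place of $I_{\rm perm}$. Thus the empirical KL term can be removed without leaving the usual supersample setting.

### 3.3 DISCUSSION ABOUT THE INFORMATION TERMS

FF call $I_{\rm swap}$ and $I_{\rm perm}$ conditional mutual informations, but the bounds must be read with their displayed KL definitions, as we have done. To see why, let $\mathcal D$ be uniform on $[0,1]$, and let the decoder send indices $1$ and $2$ to $1/2$ and $0$. Let the encoder store $S$, and assign index $1$ to the training points and index $2$ to all other points. Then $\tilde{\mathbf J}$ is almost surely constant, so its Shannon conditional mutual information with $U$ or $\mathbf T$ vanishes. Also $R_\pi=0$ when $\pi$ is the point mass at $1$. Nevertheless, $\mathrm{gen}(n,\mathcal D)=\frac13-\frac1{12}=\frac14$ for every $n$.

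Lemma 2 also gives the lower bound $\min\{I_{\rm swap},I_{\rm perm}\}\ge n\tau^2/2$. For a fixed encoder and codebook whose posterior $q_X$ is not almost surely constant, $\tau$ is positive and independent of $n$. Small encoder capacity alone therefore does not make these terms $o(n)$.

### 3.4 COMPARISON WITH EXISTING PROOFS

For each of their two bounds, FF split the gap into two differences and apply the Donsker–Varadhan inequality to each. They control the four resulting exponential moments by bounded-difference estimates and then optimize a free parameter. The coordinates of a random permutation are dependent, so their second bound also calls on the theory of negative association. The revised version (Futami & Fujisawa, 2025) keeps the two-part decomposition and the separate permutation setting.

In our proof, the loss appears only in Lemma 1, which is a second-moment calculation. The supersample appears only in Lemma 2, which applies Pinsker's inequality to one coordinate at a time. No exponential moment has to be estimated, and the only fact used about $\mathbf P_{\rm perm}$ is that a swap is a permutation.

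Lemma 1 also avoids the estimate $\mathbb E\|X-\mathbb EX\|^2\le\Delta/4$ used in Eq. (18) of FF. That estimate can fail when $d\ge2$: the uniform law on the vertices of a unit equilateral triangle has variance $1/3$. Our calculation shows that the remainder $\Delta/\sqrt n$ is nonetheless valid in every dimension.

## 4 DATA GENERATION GUARANTEE

The model generates data by drawing $J\sim\pi$ and returning $g_\theta(e_J)$. Let $\hat\mu$ be the law of this output given $(S,W)$. Recall that $W_2^2(\mathcal D,\hat\mu)$ is the infimum of the mean squared distance over all couplings of $\mathcal D$ and $\hat\mu$. The following result is proved in Appendix D.

**Theorem 3.** *Under Assumption 1, every prior $\pi$ satisfies*
$$\mathbb E\,W_2^2(\mathcal D,\hat\mu)\le\mathbb E\,L(Y,q_Y)+\Delta\sqrt{\frac{R_\pi}{2n}}+\frac{\Delta}{\sqrt n}.$$

The first term is the expected training loss. This implies Theorem 5 of FF, in which the three terms are larger by factors of $2$, $4$, and $2$, respectively.

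## 5 CONCLUSION AND LIMITATIONS

The decoder-independent bounds for VQ-VAEs follow from comparing the encoder with an input-independent latent distribution. This shortens the proofs, preserves or improves every constant, and shows that pairwise symmetry suffices. Like the original results, ours hold in expectation and require bounded data and the squared loss. We do not claim the capacity-based convergence rates of FF, including their Theorem 4. As Section 3.3 shows, such rates cannot in general be obtained by bounding $I_{\rm swap}$ or $I_{\rm perm}$ through the capacity of the encoder.

## A AUXILIARY FACTS AND PROOFS OF THE LEMMAS

We use the following textbook facts about distributions on finite sets (Cover & Thomas, 2006). The KL divergence is nonnegative, is additive over products, and does not increase under marginalization. Pinsker's inequality states that $\mathrm{KL}(p\|p')\ge2\,\mathrm{TV}(p,p')^2$. Together with Jensen's inequality, it gives
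$$\mathbb E\,\mathrm{TV}(q_Y,\pi)\le\sqrt{\frac{R_\pi}{2n}}.\tag{6}$$
For $x\in\mathcal X$, each squared error $\|x-g_\theta(e_j)\|^2$ lies in $[0,\Delta]$, so
$$|L(x,p)-L(x,p')|\le\Delta\,\mathrm{TV}(p,p').\tag{7}$$

### A.1 PROOF OF LEMMA 1

Put $c=\mathbb EX$, $\bar S=\frac1n\sum_mS_m$, and $b=\sum_jr(j)g_\theta(e_j)$. Expanding the square around $c$ gives
$$L(x,r)=\|x-c\|^2-2\langle x-c,\,b-c\rangle+L(c,r).$$
The first term has the same mean at $X$ and at $Y$, and the last does not involve $x$. Given $(S,W)$, the vector $b$ is fixed, while $X$ and $Y$ have means $c$ and $\bar S$. Therefore
$$
\begin{aligned}
\big|\mathbb E[L(X,r)-L(Y,r)]\big|
&=\big|2\,\mathbb E\langle\bar S-c,\,b-c\rangle\big|\\
&\le\sqrt n\,\mathbb E\|\bar S-c\|^2+\frac{\mathbb E\|b-c\|^2}{\sqrt n}\\
&=\frac{\mathbb E\|X-c\|^2+\mathbb E\|b-c\|^2}{\sqrt n}
=\frac{\mathbb E\|X-b\|^2}{\sqrt n}\le\frac{\Delta}{\sqrt n}.
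\end{aligned}
$$
The second line uses $2|\langle u,v\rangle|\le\sqrt n\|u\|^2+\|v\|^2/\sqrt n$. The third uses, in order, that the $S_m$ are i.i.d., that $X$ is independent of $b$, and that $b$ is a convex combination of points of $\mathcal X$. This proves Eq. (1).

For Eq. (2), replace $q_X$ and $q_Y$ by $r$ in the definition of $\mathrm{gen}(n,\mathcal D)$, and bound the two errors by Eq. (7). ∎

### A.2 PROOF OF LEMMA 2

Fix $(S,S',W)$ with $\mathrm{KL}(\mathbf Q\|\mathbf P)<\infty$, and write $p_m=q_{S_m}$ and $p'_m=q_{S'_m}$. The function $\log(\mathbf P_{\rm swap}/\mathbf P)$ is swap-invariant and finite on the support of $\mathbf P_{\rm swap}$. It therefore has the same mean under $\mathbf Q$ as under $\mathbf P_{\rm swap}$, which gives the first line of
$$
\begin{aligned}
\mathrm{KL}(\mathbf Q\|\mathbf P)
&=\mathrm{KL}(\mathbf Q\|\mathbf P_{\rm swap})+\mathrm{KL}(\mathbf P_{\rm swap}\|\mathbf P)\\
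&\ge\sum_{m=1}^n\mathrm{KL}\Big(p'_m\otimes p_m\,\Big\|\,\frac{p'_m\otimes p_m+p_m\otimes p'_m}{2}\Big)\\
&\ge\sum_{m=1}^n\mathrm{KL}\Big(p_m\,\Big\|\,\frac{p_m+p'_m}{2}\Big)
\ge\frac12\sum_{m=1}^n\mathrm{TV}(p'_m,p_m)^2 .
\end{aligned}
$$
The second line drops a nonnegative term and uses that $\mathbf Q$ and $\mathbf P_{\rm swap}$ are products over the pairs. The third uses marginalization and Pinsker's inequality. By the Cauchy–Schwarz inequality,
$$\frac1n\sum_{m=1}^n\mathrm{TV}(p'_m,p_m)\le\sqrt{\frac{2\,\mathrm{KL}(\mathbf Q\|\mathbf P)}{n}},$$
which also holds when the divergence is infinite. The left-hand side has expectation $\tau$, because $(S,W,S'_m)$ and $(S,W,X)$ have the same law. ∎

## B PROOF OF THEOREM 1

Take $r=\pi$ in Eq. (2). We apply the triangle inequality, then Lemma 2 with $\mathbf P=\mathbf P_{\rm swap}$, Jensen's inequality, and Eq. (6):
$$
\begin{aligned}
\mathbb E\big[\mathrm{TV}(q_X,\pi)+\mathrm{TV}(q_Y,\pi)\big]
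&\le\tau+2\,\mathbb E\,\mathrm{TV}(q_Y,\pi)\\
&\le\sqrt{\frac{2I_{\rm swap}}{n}}+\sqrt{\frac{2R_\pi}{n}}
\le2\sqrt{\frac{I_{\rm swap}+R_\pi}{n}}.\qquad∎
\end{aligned}
$$

## C PROOF OF THEOREM 2

Let $A,A',B,B'$ be independent variables in $[0,1]$, where $A,A'$ have distribution function $F$ and $B,B'$ have distribution function $G$. Integrating the probability that a threshold separates $A$ from $B$ gives $\mathbb E|A-B|=\int_0^1(F+G-2FG)$. Using this formula three times, we obtain
$$2\,\mathbb E|A-B|-\mathbb E|A-A'|-\mathbb E|B-B'|=2\int_0^1(F-G)^2\ge0.\tag{8}$$

Given $(S,W)$, let $(X',Y')$ be an independent copy of $(X,Y)$. Apply Eq. (8) conditionally to $q_X(j),q_{X'}(j),q_Y(j),q_{Y'}(j)$. Summing over $j$ and averaging over $(S,W)$ gives
$$\mathbb E\big[\mathrm{TV}(q_X,q_{X'})+\mathrm{TV}(q_Y,q_{Y'})\big]\le2\tau .$$
Now take $r=\frac12\,\mathbb E[q_{X'}+q_{Y'}\,|\,S,W]$. By the convexity of total variation,
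$$\mathbb E\big[\mathrm{TV}(q_X,r)+\mathrm{TV}(q_Y,r)\big]\le\tau+\frac12\,\mathbb E\big[\mathrm{TV}(q_X,q_{X'})+\mathrm{TV}(q_Y,q_{Y'})\big]\le2\tau .$$
Eqs. (2) and (3) now give Eq. (4). Taking $\mathbf P=\mathbf P_{\rm perm}$ and applying Jensen's inequality gives Eq. (5). ∎

## D PROOF OF THEOREM 3

Given $(S,W)$, the independent coupling of $\mathcal D$ and $\hat\mu$ has cost $\mathbb E[L(X,\pi)\,|\,S,W]$. Eqs. (1) and (7) then give
$$\mathbb E\,W_2^2(\mathcal D,\hat\mu)\le\mathbb E\,L(X,\pi)\le\mathbb E\,L(Y,\pi)+\frac{\Delta}{\sqrt n}\le\mathbb E\,L(Y,q_Y)+\Delta\,\mathbb E\,\mathrm{TV}(q_Y,\pi)+\frac{\Delta}{\sqrt n},$$
and Eq. (6) completes the proof. ∎
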